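# Ridge Retraining Is Optimal for High-Dimensional Performative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model can shift the distribution on which it is evaluated. The learner may try to estimate this response and optimize through it, or simply retrain with a regularizer. We prove that the second option is optimal in high dimension when the direction of the response is unknown. For a general loss and an isotropic Gaussian response with values in $\mathbb R^m$, we give an explicit risk that no learner can improve upon with $o(m)$ deployments and unlimited data, or with $o(m^2)$ samples and unlimited deployments. For jointly convex losses and polynomial responses of any degree and strength, ridge retraining approaches this risk in a number of rounds independent of the dimension. For linear regression with $p$ features and response strength $\gamma$, we determine the optimal risk for every deployment budget $K$. For large $K$, it is set by the ridge penalty with $\min\{p,K+p/\gamma^2\}$ degrees of freedom. Both budget thresholds are sharp.

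## 1. Introduction

Credit scores, recommendations and forecasts change the behavior they are meant to predict. Performative learning (Perdomo et al., 2020) describes this by letting the data distribution $\mathcal D(\theta)$ depend on the deployed model $\theta$. The map $\mathcal D$ is unknown, and the only way to learn about it is to deploy models and observe what happens.

There are two main approaches. The first estimates the response and optimizes the risk that a model will have once deployed (Miller et al., 2021; Izzo et al., 2021). The second retrains on the latest data. Retraining is cheap, but it can diverge, and its fixed points can even maximize the deployed risk (Miller et al., 2021). Cyffers, Mirrokni and Mondelli (2026) argue that estimation is impractical in high dimension and that one should regularize retraining instead. They compute the best ridge penalty in linear regression, through expansions valid for a weak performative effect. This leaves open the question behind their proposal: *how much does a learner lose by regularizing instead of estimating?*

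We show that it loses nothing when the response is high-dimensional and isotropic, unless the number of deployments is linear and the number of samples quadratic in the dimension. We compare retraining with all adaptive strategies, with no limit on computation, and we do not assume that the performative effect is weak. Our contributions are the following.

1. We prove that a learner with $o(m)$ deployments or $o(m^2)$ samples controls the size of the shift it causes, but not its direction (Theorem 4.1). This gives an explicit lower bound $\mathcal R^*$ on the risk, for possibly nonconvex losses. It also shows that a stable model is optimal among all findable models that cause a shift of the same size (Theorem 4.2).

2. We prove that ridge retraining attains $\mathcal R^*$ for all jointly convex losses and all polynomial responses, although the deployed risk may be nonconvex (Theorem 4.3). Only one scalar has to be tuned.

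3. For linear regression, we obtain the optimal penalty in closed form (Theorem 5.1) and the optimal risk for every number of deployments (Theorem 5.2). With identity covariance and a growing number $K$ of deployments, this risk is $(1-\gamma^{-2}-K/p)_+\|\theta^*\|^2$.

## 2. Related work

**Performative learning.** Methods that target the deployed risk use models of the response or systematic exploration (Miller et al., 2021; Izzo et al., 2021; Jagadeesan et al., 2022; Lin and Zrnic, 2024). On the side of regularization, the closest work is Cyffers et al. (2026). Cyffers et al. (2024) interpret the performative optimum in classification as a regularized solution. Kabra and Patel (2024) show that a suitable regularizer makes retraining optimal for certain simple shifts. Hardt (2026) proves that regularization and normalization stabilize retraining under strong feedback. To our knowledge, no earlier result identifies the exact risk achievable by an arbitrary learner in high dimension.

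Under strong feedback, stable models are hard to find in the worst case (Anagnostides et al., 2026), whereas stable mixtures can be found efficiently (Farina and Perdomo, 2026). The latter authors ask for natural conditions under which stability and optimality coincide. Theorem 4.2 gives an answer relative to the models that a learner can find.

**High-dimensional limits and query complexity.** For a linear response, a deployment is a matrix-vector product without access to the transpose. Dereziński et al. (2026) prove that solving a linear system in this model takes linearly many products in the worst case. Shamir (2013) proves worst-case bounds quadratic in the dimension for noisy derivative-free optimization. We determine the achievable error itself, as Celentano et al. (2020) do for first-order estimation methods.

For identity covariance and fixed $K$, our formula is the GMRES residual of Chen et al. (2025); see also Domingo-Enrich et al. (2021) for average-case optimal polynomial methods. The idea that uncertainty about an effect calls for shrinkage goes back to Brainard (1967), and our recursion for the penalty resembles the one behind the uncertainty threshold of Athans et al. (1977).

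Our proofs use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011), PAC-Bayesian perturbation (Catoni, 2007), and the completion of a martingale to a Gaussian vector (cf. Eldan et al., 2020). With exact observations, Theorem 4.1 is close to known facts on projections of Gaussian point clouds (Bickel et al., 2018). Its main content is the noisy case, where the queries span the whole space.

## 3. Preliminaries and problem setup

Deploying a model $\theta\in\Theta\subset\mathbb R^p$ causes a shift $F(\theta)\in\mathbb R^m$. The data then follow $\mathcal D(\theta)=\mathsf P_{F(\theta)}$, where $(\mathsf P_u)$ is a family of distributions. For a loss $\ell$, define
$$
f(\theta,u)=\mathbb E_{z\sim\mathsf P_u}\ell(z;\theta),\qquad \mathcal R(\theta)=f(\theta,F(\theta)).
$$
We let $m\to\infty$ and keep a constant $M\ge1$ fixed. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|x\|_\Sigma^2=x^\top\Sigma x$, and $g\sim\mathcal N(0,I_m/m)$ throughout.

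**Assumption 3.1 (Random response).** The set $\Theta$ lies in the ball of radius $M$, and
$$
F(\theta)=G\phi(\theta).
$$
Here $\phi:\Theta\to\mathbb R^d$ is any measurable map with $\|\phi\|\le M$, and $G\in\mathbb R^{m\times d}$ has i.i.d. $\mathcal N(0,1/m)$ entries. Moreover,
$$
|f(\theta,u)-f(\theta',u')|\le M(1+\|u\|+\|u'\|)(\|\theta-\theta'\|+\|u-u'\|).\tag{1}
$$

The dimensions $p$ and $d$ are arbitrary. The map $\phi$ specifies how large each shift is and how different shifts are correlated, while $G$ makes their direction unknown. A known component of the response can be included in $f$. Appendix C treats fixed responses in a random orientation.

Our running example is the regression model of Cyffers et al. (2026), with a dense performative matrix:
$$
y=x^\top(\theta^*+D\theta)+w,\qquad x\sim\mathcal N(0,\Sigma),\quad w\sim\mathcal N(0,\sigma^2),\quad D=\gamma G.\tag{2}
$$
Here $m=d=p$ and $\phi(\theta)=\gamma\theta$, and the excess risk is $\mathcal R(\theta)=\|\theta^*+D\theta-\theta\|_\Sigma^2$. Those authors evaluate on both $\mathcal D(0)$ and $\mathcal D(\theta)$. We use $\mathcal D(\theta)$, since under the other criterion an unrestricted learner could avoid performativity by always deploying $0$.

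A *learner* knows everything except $G$. It deploys models $\theta_1,\theta_2,\ldots\in\Theta$ adaptively, possibly at random, and then outputs $\hat\theta\in\Theta$. We consider two settings.

- In the **population setting**, there are $K$ rounds and the learner observes $F(\theta_t)$ exactly.
- In the **sample setting**, there are $N$ rounds and the learner observes $(A_t,\,A_tF(\theta_t)+w_t)$. The noise $w_t$ is fresh standard Gaussian noise. The matrices $A_t$ are i.i.d., independent of everything else, with $\|\mathbb EA_t^\top A_t\|\le M$ and $\mathbb E\|A_t^\top A_t\|_F^2\le M^2m^2$.

The sample setting allows a new deployment for each data point. It covers (2) and probit classification, with $A_t=x_t^\top/\sigma$. It also covers strategic shifts of Gaussian features, with $A_t=I/\sigma$.

We call a learner **frugal** if $K=o(m)$ in the population setting, or $N=o(m^2)$ in the sample setting.

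## 4. Analysis in the general setting

The proofs for this section are in Appendix A.

**The shift cannot be steered.** For a fixed unit vector $e$, the vector $Ge$ is distributed as $g$. When $d$ is comparable to $m$ or larger, there are also directions with very atypical images, and a learner who knew $G$ could exploit them. Our first result says that a frugal learner never finds one.

**Theorem 4.1 (Typical shifts).** *Let Assumption 3.1 hold. Set $\eta=K/m$ in the population setting and $\eta=M^3(N/m^2+\sqrt{3N}/m)$ in the sample setting. For every unit vector $\hat e\in\mathbb R^d$ computed by a learner and every $1$-Lipschitz $\psi:\mathbb R^m\to[0,1]$,*
$$
|\mathbb E\psi(G\hat e)-\mathbb E\psi(g)|\le8\eta^{1/7}.
$$

This suggests replacing the shift $F(\theta)$ by pure noise of the same size. Define
$$
\mathcal R^*=\mathbb E\inf_{\theta\in\Theta}f\big(\theta,\|\phi(\theta)\|\,g\big).\tag{3}
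$$

**Theorem 4.2 (Lower bound – general losses).** *Let Assumption 3.1 hold, and let $\hat\theta$ be the output of a frugal learner.*

*(a) We have $\mathcal R(\hat\theta)\ge\mathcal R^*-o_P(1)$.*

*(b) Fix $\lambda\in\mathbb R$. Suppose that a frugal learner outputs a model $\tilde\theta$ that is stable for the penalty $\lambda\|\phi\|^2$, meaning that it minimizes $\theta\mapsto f(\theta,F(\tilde\theta))+\lambda\|\phi(\theta)\|^2$ up to $o_P(1)$. If $\|\phi(\hat\theta)\|=\|\phi(\tilde\theta)\|+o_P(1)$, then $\mathcal R(\tilde\theta)\le\mathcal R(\hat\theta)+o_P(1)$.*

Part (b) reduces the gap between stability and achievable optimality to one scalar, the size of the shift. It also says which penalty controls that scalar: the expected squared shift $\|\phi(\theta)\|^2$. This is the ridge penalty for a linear response. It is the Lasso if $|\phi_i(\theta)|\propto|\theta_i|^{1/2}$. It is the $\ell_0$ penalty behind pruning if the population reacts only to which features are used.

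**Optimality of ridge retraining.** It remains to show that retraining actually reaches $\mathcal R^*$. Let $\Theta$ be the ball of a fixed radius $\bar r$. For fixed coefficients $\gamma_j$, take
$$
\phi(\theta)=(\gamma_0,\gamma_1\theta,\ldots,\gamma_J\theta^{\otimes J}),\qquad\text{so that}\qquad F(\theta)=\sum_{j=0}^J\gamma_jG_j\theta^{\otimes j}.\tag{4}
$$
Then $\|\phi(\theta)\|=\tau(\|\theta\|)$, where $\tau(r)=(\sum_j\gamma_j^2r^{2j})^{1/2}$. After enlarging $M$, we may assume that $\tau$ is $M$-Lipschitz on $[0,\bar r]$.

We use ridge in its constrained form. *Ridge retraining with radius $r$ and accuracy $\delta$* starts from any fixed $\theta_0$ with $\|\theta_0\|\le r$. From the data of round $k$, it computes a model such that, with probability tending to one,
$$
\|\theta_{k+1}\|\le r,\qquad f(\theta_{k+1},F(\theta_k))\le\min_{\|\theta\|\le r}f(\theta,F(\theta_k))+\delta.\tag{5}
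$$
The ridge penalty is the Lagrange multiplier of the constraint. In model (2), constrained least squares on $O(p/\delta^2)$ samples satisfies (5), by concentration of the sample covariance (Vershynin, 2018, Chapter 4).

**Theorem 4.3 (Ridge retraining is optimal).** *Let Assumption 3.1 and (4) hold, and let $f$ be jointly convex. There is a constant $C=C(M)$ with the following property. Fix $\varepsilon\in(0,1/2)$ and $K\ge C\varepsilon^{-1}\log(1/\varepsilon)$. Then, for some radius $r\le\bar r$ that is a multiple of $\varepsilon/C$, ridge retraining with accuracy $\varepsilon^3$ satisfies*
$$
\mathcal R(\theta_K)\le\mathcal R^*+C\varepsilon
$$
*with probability tending to one.*

Theorems 4.2 and 4.3 together identify $\mathcal R^*$ as the optimal risk. The learner does not need to know the $\gamma_j$: it can try the $O(1/\varepsilon)$ radii and keep the model with the smallest observed risk. In model (2), this procedure uses $O_\varepsilon(p)$ samples, and no method using $o(p^2)$ samples improves on it by more than $O(\varepsilon)$.

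Joint convexity holds for regression under label shift with any convex loss of the residual, such as the squared, Huber or quantile loss. It is preserved by adding a convex penalty. In the classical regime of moderate feedback, it can be dropped.

**Corollary 4.4 (Smooth losses).** *Let Assumption 3.1 hold with $\Theta$ a ball and $\phi(\theta)=\gamma\theta$. Suppose that $f$ is twice differentiable, $\nabla_\theta^2f\succeq\alpha I$, $\|\nabla^2f\|\le\beta$ and $0<\gamma\le\alpha/(3\beta)$. Then the conclusion of Theorem 4.3 holds for ridge retraining on $f-\frac\alpha4\|\theta\|^2$, with $C$ depending also on $\alpha$ and $\gamma$.*

The total ridge penalty may now be negative, as Cyffers et al. (2026) also found in their setting.

## 5. Analysis in the linear regression setting

We now consider model (2). We fix $\gamma,\sigma>0$, and assume that $\|\theta^*\|$ and the eigenvalues of $\Sigma$ lie in $[1/M,M]$. Define
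$$
Q_\lambda=\lambda\Sigma(\Sigma+\lambda I)^{-1},\qquad \mathcal B(\lambda)=\theta^{*\top}Q_\lambda\theta^*,\qquad \mathrm{df}(\lambda)=\operatorname{Tr}[\Sigma(\Sigma+\lambda I)^{-1}],
$$
with $Q_\infty=\Sigma$. The proofs for this section are in Appendix B.

**Optimal regularization.** Under strong feedback, a constant penalty suffices, and it does not depend on $\theta^*$.

**Theorem 5.1 (Optimal regularization – regression).** *Let $\gamma>1$, let $\Theta$ be a ball of sufficiently large constant radius, and let $\lambda^*$ solve*
$$
\mathrm{df}(\lambda^*)=p/\gamma^2.
$$
*There are constants $C,c>0$ such that the following hold.*

*(a) $\mathcal R^*=\mathcal B(\lambda^*)+o(1)$.*

*(b) The iteration $\theta_{k+1}=(\Sigma+\lambda^*I)^{-1}\Sigma(\theta^*+D\theta_k)$, started at $0$, satisfies $\mathcal R(\theta_k)\le\mathcal B(\lambda^*)+Ce^{-ck}+o_P(1)$ for each fixed $k$.*

*(c) Some learner with $Cp^2$ samples has risk at most $(1-c)\mathcal B(\lambda^*)$ with probability tending to one.*

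Thus strictly better models exist, but finding one takes order $p^2$ samples.

**Optimal risk for every deployment budget.** We now work in the population setting with $\Theta=\mathbb R^p$. Let $\mathcal R_K^*$ be the infimum of $\mathbb E\mathcal R(\hat\theta)$ over all learners with $K$ deployments. Recall that learners know $\theta^*$, for instance from data collected before any deployment.

**Theorem 5.2 (Optimal risk – all budgets).** *Let $\gamma>0$.*

*(a) Set $\lambda_{-1}=\infty$ and $\lambda_k=\frac{\gamma^2}{p}\operatorname{Tr}Q_{\lambda_{k-1}}$. For fixed $K$, we have $\mathcal R_K^*=\mathcal B(\lambda_K)+o(1)$.*

*(b) If $K=K(p)\to\infty$ at any rate, then*
$$
\mathcal R_K^*=\mathcal B(\lambda)+o(1),\qquad\text{where}\qquad\mathrm{df}(\lambda)=\min\{p,\ K+p/\gamma^2\}.
$$

We make four comments.

- **Few deployments.** For $\Sigma=I$, the optimum in (a) is $\|\theta^*\|^2/\sum_{i=0}^{K+1}\gamma^{-2i}$. It is attained by plain ridge retraining with penalties $\lambda_0,\ldots,\lambda_K$. A positive penalty is therefore optimal even for weak feedback and infinite data. For general $\Sigma$, the optimal learner fits ridge regressions to the change in the labels between rounds.
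- **Many deployments.** For $\Sigma=I$, the optimum in (b) is $(1-\gamma^{-2}-K/p)_+\|\theta^*\|^2$. The condition $K=o(m)$ in Theorem 4.2 is therefore sharp.
- **Performativity acts as over-parameterization.** Averaged over isotropic $\theta^*$ of unit norm, $\mathcal B(\lambda)$ equals $\lambda\,\mathrm{df}(\lambda)/p$. This is the asymptotic risk of minimum-norm interpolation from $\mathrm{df}(\lambda)$ noiseless samples (Hastie et al., 2022). The learner is in the position of a statistician with $p/\gamma^2$ samples, and each further deployment is worth one more sample.
- **A nonzero average effect.** If $D=bI+\gamma G$ with known $b\ne1$, the substitution $\theta\mapsto(1-b)\theta$ gives the same optimal risks with $\gamma/|1-b|$ in place of $\gamma$.

## 6. Conclusions

When the direction of the response is unknown and the dimension is large, a frugal learner controls only how much it moves the distribution. A regularizer controls exactly this quantity, and tuned ridge retraining matches the best frugal strategy.

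The results have limits. They are average-case statements over isotropic responses, and the lower bounds do not apply to a response known to be diagonal or of low rank. For general losses and maps $\phi$, we prove the lower bound and the optimality of stable models, but not convergence of retraining. We also do not determine the optimal risk at a fixed value of $N/p$ or $N/p^2$. The work is theoretical, and we report no experiments.

## References

- Anagnostides, Chauhan, Panageas, Sandholm, Yan (2026). On the computational complexity of performative prediction. arXiv:2601.20180.
- Athans, Ku, Gershwin (1977). The uncertainty threshold principle. *IEEE Trans. Automat. Control*.
- Bayati, Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*.
- Bickel, Kur, Nadler (2018). Projection pursuit in high dimensions. *PNAS*.
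- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
- Brainard (1967). Uncertainty and the effectiveness of policy. *Amer. Econ. Rev.*
- Catoni (2007). *PAC-Bayesian Supervised Classification*. IMS.
- Celentano, Montanari, Wu (2020). The estimation error of general first order methods. *COLT*.
- Chen, Greenbaum, Trogdon (2025). GMRES, pseudospectra, and Crouzeix's conjecture for shifted and scaled Ginibre matrices. *Math. Comp.*
- Cyffers, Mirrokni, Mondelli (2026). Optimal regularization for performative learning. *ICML*. arXiv:2510.12249.
- Cyffers, Pydi, Atif, Cappé (2024). Optimal classification under performative distribution shift. *NeurIPS*.
- Dereziński, Epperly, Meyer (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- Domingo-Enrich, Pedregosa, Scieur (2021). Average-case acceleration for bilinear games and normal matrices. *ICLR*.
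- Eldan, Mikulincer, Zhai (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*
- Farina, Perdomo (2026). Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.
- Hardt (2026). Retraining seeks stable signals. arXiv:2607.15623.
- Hastie, Montanari, Rosset, Tibshirani (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*
- Izzo, Ying, Zou (2021). How to learn when data reacts to your model: performative gradient descent. *ICML*.
- Jagadeesan, Zrnic, Mendler-Dünner (2022). Regret minimization with performative feedback. *ICML*.
- Kabra, Patel (2024). The limitations of model retraining in the face of performativity. arXiv:2408.08499.
- Lin, Zrnic (2024). Plug-in performative optimization. *ICML*.
- Miller, Perdomo, Zrnic (2021). Outside the echo chamber: optimizing the performative risk. *ICML*.
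- Perdomo, Zrnic, Mendler-Dünner, Hardt (2020). Performative prediction. *ICML*.
- Shamir (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A. Proofs for Section 4

### A.1 Proof of Theorem 4.1

We condition on the learner's randomness and assume $0<\eta\le1$, the other cases being immediate. It suffices to prove the upper bound on $\mathbb E\psi(G\hat e)$, since we can then apply it to $1-\psi$. Let $v_t=\phi(\theta_t)$, and let $\mathcal F_t$ be generated by the first $t$ observations. In the population setting, put $A_t=I$.

**Step 1: the posterior.** View $G$ as a vector in $\mathbb R^m\otimes\mathbb R^d$. Since $v_t$ is $\mathcal F_{t-1}$-measurable, we can apply Gaussian conditioning one round at a time. Given $\mathcal F_t$, the matrix $G$ is Gaussian, with mean $\hat G_t$ and covariance $(I-\Pi_t)/m$.

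In the population setting, $\Pi_t$ is $I_m$ tensored with the projector onto $\operatorname{span}(v_1,\ldots,v_t)$. In the sample setting,
$$
\Pi_t=I-(I+S_t)^{-1}\preceq S_t,\qquad S_t=\frac1m\sum_{i\le t}A_i^\top A_i\otimes v_iv_i^\top.
$$
In both cases $0\preceq\Pi_{t-1}\preceq\Pi_t\preceq I$. For $v\in\mathbb R^d$, define the $m\times m$ matrix
$$
\Gamma_t(v)=(I\otimes v)^\top\Pi_t(I\otimes v).
$$
Given $(\mathcal F_{t-1},A_t)$, the operator $\Pi_t$ is determined, and for fixed $v$,
$$
\hat G_tv-\hat G_{t-1}v\sim\mathcal N\big(0,(\Gamma_t(v)-\Gamma_{t-1}(v))/m\big).\tag{6}
$$
We drop the index $t$ at the final round. Taking $g$ independent of everything else, $G\hat e$ has the same law as
$$
X^\circ=\hat G\hat e+(I-\Gamma(\hat e))^{1/2}g.
$$

**Step 2: little is learned about a random direction.** Let $\zeta\sim\mathcal N(0,I_d)$ be independent of everything else. We claim that
$$
\mathbb E\|\hat G\zeta\|^2=\tfrac1m\mathbb E\operatorname{Tr}\Gamma(\zeta)\le\mathbb E\|\Gamma(\zeta)\|\le m\eta.\tag{7}
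$$
The equality follows from (6). In the population setting, $\|\Gamma(\zeta)\|$ is the squared norm of a projection of $\zeta$ of rank at most $K$, which gives the last bound.

In the sample setting,
$$
\Gamma(\zeta)\preceq\frac1m\sum_t\langle v_t,\zeta\rangle^2A_t^\top A_t.
$$
Split $A_t^\top A_t$ into its mean and a centered part. The means contribute at most $M^3N/m$ to the expected norm. Given $\zeta$, the centered parts are martingale differences. Since $\mathbb E\langle v_t,\zeta\rangle^4\le3M^4$, their contribution has expected squared Frobenius norm at most $3M^6N$. This proves (7).

**Step 3: an exact Gaussian for each fixed direction.** Fix $\delta\in(0,1]$. For $v\in\mathbb R^d$, let $T=T(v)$ be the last round $t\ge0$ with $\Gamma_t(v)\preceq(1+\delta)^2I$. Set
$$
X(v)=\hat G_Tv+\big((1+\delta)^2I-\Gamma_T(v)\big)^{1/2}g.
$$
As $\Gamma_t(v)$ increases with $t$, the event $\{T\ge t\}$ is determined by $(\mathcal F_{t-1},A_t)$. By (6), for each $x\in\mathbb R^m$ the process
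$$
\exp\Big(\mathrm i\langle x,\hat G_{t\wedge T}v\rangle+\frac{x^\top\Gamma_{t\wedge T}(v)x}{2m}\Big)
$$
is a bounded martingale with mean one. Hence $\mathbb Ee^{\mathrm i\langle x,X(v)\rangle}=e^{-(1+\delta)^2\|x\|^2/(2m)}$. That is, $X(v)$ has the law of $(1+\delta)g$ for every fixed $v$.

**Step 4: perturbing the learner's direction.** Fix $s>0$ and put $\tilde v=\hat e+s\zeta$. Let $\omega$ collect the observations and $g$. The law of $(\tilde v,\omega)$ has relative entropy $1/(2s^2)$ with respect to the law of $(s\zeta,\omega)$. By Step 3 and data processing, the law of $X(\tilde v)$ has relative entropy at most $1/(2s^2)$ with respect to that of $(1+\delta)g$.

Talagrand's (1996) inequality states that $W_2(\mu,\mathcal N(0,a^2I))^2\le2a^2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,a^2I))$. It gives
$$
\mathbb E\psi(X(\tilde v))\le\mathbb E\psi(g)+\delta+\frac2{s\sqrt m}.\tag{8}
$$

**Step 5: removing the perturbation.** By (7), the event $\mathcal E=\{s^2\|\Gamma(\zeta)\|\le\delta^2\}$ fails with probability at most $s^2m\eta/\delta^2$.

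For a unit vector $x$, the map $v\mapsto(x^\top\Gamma(v)x)^{1/2}$ is a seminorm, and its value at $\hat e$ is at most $1$. On $\mathcal E$ we therefore have
$$
\Gamma(\tilde v)\preceq(1+\delta)^2I,\qquad\|\Gamma(\tilde v)-\Gamma(\hat e)\|\le3\delta.
$$
In particular, $T(\tilde v)$ is the final round. Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$, so on $\mathcal E$,
$$
\|X(\tilde v)-X^\circ\|\le s\|\hat G\zeta\|+\sqrt{6\delta}\,\|g\|.
$$
Combining this with (7) and (8),
$$
\mathbb E\psi(G\hat e)-\mathbb E\psi(g)\le\delta+\frac2{s\sqrt m}+s\sqrt{m\eta}+\sqrt{6\delta}+\frac{s^2m\eta}{\delta^2}.
$$
The choice $s\sqrt m=\eta^{-1/7}$, $\delta=\eta^{2/7}$ bounds the right side by $8\eta^{1/7}$. ∎

### A.2 Proof of Theorem 4.2

**Lemma A.1.** *Let $h(r,u)$, with $r$ in a bounded interval, satisfy (1) with $r$ in place of $\theta$ and some fixed constant in place of $M$. Put $\bar h(r,\tau)=\mathbb Eh(r,\tau g)$. Then*
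$$
\sup_r\sup_{\tau\in[0,M]}|h(r,\tau g)-\bar h(r,\tau)|=o_P(1).
$$
*Moreover, if a frugal learner computes a vector $\hat v$ with $\|\hat v\|\le M$, then*
$$
\sup_r|h(r,G\hat v)-\bar h(r,\|\hat v\|)|=o_P(1).
$$

*Proof.* The Gaussian Poincaré inequality gives $\operatorname{Var}h(r,\tau g)=O(1/m)$. A finite net in $(r,\tau)$ and (1) then give the first claim. So for some $\varepsilon_m\to0$, the set
$$
\mathcal T=\Big\{x:\ \|x\|\le2,\ \sup_{r,\tau}|h(r,\tau x)-\bar h(r,\tau)|\le\varepsilon_m\Big\}
$$
contains $g$ with probability tending to one. Write $\hat v=\|\hat v\|\hat e$, and apply Theorem 4.1 to $\psi=\min\{1,\operatorname{dist}(\cdot,\mathcal T)\}$. This gives $\operatorname{dist}(G\hat e,\mathcal T)=o_P(1)$, and the second claim follows from (1). ∎

For part (a), let $h_0(x)=\inf_\theta f(\theta,\|\phi(\theta)\|x)$, and write $\phi(\hat\theta)=\|\phi(\hat\theta)\|\hat e$. Lemma A.1 gives
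$$
\mathcal R(\hat\theta)\ge h_0(G\hat e)=\mathcal R^*+o_P(1).
$$

For part (b), let $h(u)=\inf_\theta\{f(\theta,u)+\lambda\|\phi(\theta)\|^2\}$. For $\theta\in\{\hat\theta,\tilde\theta\}$, Lemma A.1 gives
$$
\mathcal R(\theta)\ge h(F(\theta))-\lambda\|\phi(\theta)\|^2=\bar h(\|\phi(\theta)\|)-\lambda\|\phi(\theta)\|^2+o_P(1).
$$
For $\tilde\theta$, stability makes the inequality tight up to $o_P(1)$. The claim follows because $\bar h$ is Lipschitz on $[0,M]$. ∎

### A.3 Proof of Theorem 4.3

Define
$$
H(r,u)=\min_{\|\theta\|\le r}f(\theta,u),\qquad\bar H(r,\tau)=\mathbb EH(r,\tau g),\qquad V(r)=\bar H(r,\tau(r)).
$$
The function $H$ is jointly convex and satisfies the hypothesis of Lemma A.1. Hence $\bar H$ is jointly convex. It is also even in $\tau$, so it is nondecreasing in $\tau\ge0$. The function $\tau(r)$ is convex, being the Euclidean norm of a vector of nonnegative convex functions. It follows that $V$ is convex.

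Let $L=L(M)$ be a Lipschitz constant both for $V$ and for $\bar H(\cdot,\tau)$, $\tau\le M$. Let $r^*$ minimize $V$ on $[0,\bar r]$. Since $h_0(g)\ge\inf_rH(r,\tau(r)g)$, Lemma A.1 gives
$$
V(r^*)\le\mathcal R^*+o(1).\tag{9}
$$

**Choice of the radius.** Take a grid that starts at $0$ and has spacing at most $\varepsilon/L$. Let $r$ be its first point with $V(r)\le V(r^*)+2\varepsilon$. This point exists and satisfies $r\le r^*$.

If $r=0$, then $\mathcal R(0)=V(0)+o_P(1)$ and we are done. Otherwise, comparison with the previous grid point gives $V(r)>V(r^*)+\varepsilon$. Put $s=\varepsilon/M$. By convexity,
$$
V(b)-V(r)\ge s(r-b)\qquad\text{for all }b\in[0,r].\tag{10}
$$
In particular, $s\le L$.

**Midpoints of consecutive models.** Let $\delta=\varepsilon^3$, and run the procedure up to $\theta_{K+1}$. A population learner can simulate the data of each round, so the procedure is frugal. By Lemma A.1, the estimates below hold for all relevant $k$ with probability tending to one. Set
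$$
b_k=\tfrac12\|\theta_k+\theta_{k+1}\|,\qquad v_k=\tfrac12\big(\phi(\theta_k)+\phi(\theta_{k+1})\big).
$$

We first check that $\|v_k\|\ge\tau(b_k)$. Let $e$ be a unit vector with $\theta_k+\theta_{k+1}=2b_ke$. The inner products of the two models with $e$ are $b_k\pm a$ for some $a$. Testing against $e^{\otimes j}$,
$$
\tfrac12\|\theta_k^{\otimes j}+\theta_{k+1}^{\otimes j}\|\ge\tfrac12\big((b_k+a)^j+(b_k-a)^j\big)\ge b_k^j,
$$
which gives the claim.

Next, by (5), Lemma A.1 and monotonicity in $\tau$,
$$
f(\theta_{k+1},F(\theta_k))\le\bar H(r,\tau(\|\theta_k\|))+2\delta\le V(r)+2\delta.\tag{11}
$$
Average (11) over two consecutive rounds. Joint convexity gives $H(b_{k+1},Gv_k)\le V(r)+2\delta$. Lemma A.1, applied to $v_k$, then gives
$$
\bar H(b_{k+1},\tau(b_k))\le V(r)+3\delta.\tag{12}
$$

**Convergence.** Write $\Delta_k=r-b_k\ge0$. There are two cases.

- If $b_{k+1}\le b_k$, the left side of (12) is at least $V(b_{k+1})$. Then (10) gives $\Delta_{k+1}\le3\delta/s$.
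- If $b_{k+1}>b_k$, it is at least $V(b_k)-L(b_{k+1}-b_k)$. Then (10) gives $\Delta_{k+1}\le(1-s/L)\Delta_k+3\delta/L$.

By induction, $\Delta_K\le M(1-s/L)^K+3\delta/s$. This is at most $4M\varepsilon^2$ once $K\ge2LM\varepsilon^{-1}\log(1/\varepsilon)$. The parallelogram law yields
$$
\|\theta_{K+1}-\theta_K\|^2\le4(r^2-b_K^2)\le32M^2\varepsilon^2.
$$
Lemma A.1 also gives $\|F(\theta_K)\|\le M+1$. So (1) and (11) imply $\mathcal R(\theta_K)\le V(r)+O(\varepsilon)$, and (9) completes the proof. ∎

**Proof of Corollary 4.4.** Let $\tilde f=f+\frac\alpha{4\gamma^2}(\|u\|^2-\gamma^2\|\theta\|^2)$. Its second derivative in a direction $(a,b)$ is at least
$$
\frac\alpha2\|a\|^2-2\beta\|a\|\|b\|+\Big(\frac\alpha{2\gamma^2}-\beta\Big)\|b\|^2.
$$
This is nonnegative because $\alpha\le\beta$ and $\gamma\le\alpha/(3\beta)$, so Theorem 4.3 applies to $\tilde f$. The term in $\|u\|^2$ does not affect retraining. Replacing $f$ by $\tilde f$ changes (3) by $o(1)$, since $\mathbb E|\|g\|^2-1|\to0$. It changes $\mathcal R(\theta_K)$ by $o_P(1)$, by Lemma A.1 with $h(u)=\|u\|^2$. ∎

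## Appendix B. Proofs for Section 5

Write $\nu=\gamma^2/p$. Note that $Q_\lambda=(\Sigma^{-1}+I/\lambda)^{-1}$ and that $\mathcal B$ is $M^2$-Lipschitz.

### B.1 Tools

For $\Lambda\succ0$ and a subspace $\mathcal W$, let $R=[\Lambda]_{\mathcal W}$ be the inverse of the compression of $\Lambda$ to $\mathcal W^\perp$, extended by zero. Then $R\Lambda R=R$ and
$$
u^\top Ru=\max_{z\perp\mathcal W}\{2\langle u,z\rangle-z^\top\Lambda z\}.\tag{13}
$$
At any $z\perp\mathcal W$, the objective equals $u^\top Ru-\|z-Ru\|_\Lambda^2$. The matrix $R$ decreases when $\Lambda$ or $\mathcal W$ increases.

For an orthogonal projector $P$, a number $t>0$ and $R=[\Sigma^{-1}+tP]_{\mathcal W}$,
$$
\min_{w\in\mathcal W,\ y=Py}\big\{\|u-w-y\|_\Sigma^2+\|y\|^2/t\big\}=u^\top Ru.\tag{14}
$$
To see this, take $z=Ru$ and add the inequalities $\|u-w-y\|_\Sigma^2\ge2\langle z,u-y\rangle-z^\top\Sigma^{-1}z$ and $\|y\|^2/t\ge2\langle z,y\rangle-t\|Pz\|^2$. Both are equalities for $y=tPz$ and $w=u-\Sigma^{-1}z-y$, which lies in $\mathcal W$.

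For $K\le p$, we may assume that the deployed models $j_1,\ldots,j_K$ are orthonormal, since orthonormalizing them loses no information. Given the past $\mathcal F_{k-1}$, we then have $g_k:=Dj_k\sim\mathcal N(0,\nu I)$. Let $P_k$ project onto the orthogonal complement of $j_1,\ldots,j_k$, and let $\mathcal W_k=\operatorname{span}(j_i-g_i:i\le k)$.

Given $\mathcal F_K$, the residual $\theta^*+D\hat\theta-\hat\theta$ is Gaussian. Its mean is $\theta^*-w-P_K\hat\theta$ for some $w\in\mathcal W_K$, and its covariance is $\nu\|P_K\hat\theta\|^2I$. As $\lambda_0=\nu\operatorname{Tr}\Sigma$, identity (14) gives
$$
\mathbb E[\mathcal R(\hat\theta)\mid\mathcal F_K]\ge\theta^{*\top}[\Sigma^{-1}+P_K/\lambda_0]_{\mathcal W_K}\theta^*.\tag{15}
$$

The same description gives $\operatorname{Var}(\mathcal R(\hat\theta)\mid\mathcal F_K)\le\frac{6M^2}p\,\mathbb E[\mathcal R(\hat\theta)\mid\mathcal F_K]^2$. Hence an upper bound on $\mathcal R(\hat\theta)$ that holds in probability also holds for its conditional mean. The learner can output $0$ whenever this mean exceeds $\mathcal R(0)$, and the bound then holds in expectation. It therefore suffices to prove upper bounds in probability.

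**Lemma B.1 (Fitting successive shifts).** *Suppose that the learner has deployed a basis of a subspace $\mathcal V$. Let $P$ project onto $\mathcal V^\perp$, and let $\mathcal W=(I-D)\mathcal V$. Fix $T$, and let $t_0,\ldots,t_T$ be bounded away from $0$ and $\infty$. Define $R_i=[\Sigma^{-1}+t_iP]_{\mathcal W}$, $R_{T+1}=\Sigma$, and*
$$
u_0=\theta^*,\qquad y_i=t_iPR_iu_i,\qquad u_{i+1}=Dy_i.
$$
*With $T$ more deployments, the learner can output $\hat\theta\in\mathcal V+\sum_{i\le T}y_i$ such that*
$$
\mathcal R(\hat\theta)=\theta^{*\top}R_0\theta^*+\sum_{i=0}^T(\nu\operatorname{Tr}R_{i+1}-1/t_i)\|y_i\|^2+o_P(1).\tag{16}
$$
*Moreover, $\|y_i\|^2=q_i\|y_{i-1}\|^2+o_P(1)$, where $q_i=\nu t_i^2\|PR_i\|_F^2\le\nu t_i\operatorname{Tr}R_i$.*

*Proof.* Deploy $y_0,\ldots,y_{T-1}$. By the equality case of (14), the learner can find $x_i\in\mathcal V$ with $u_i-(I-D)x_i-y_i=\Sigma^{-1}R_iu_i$. The output $\hat\theta=\sum_i(x_i+y_i)$ has residual
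$$
\sum_{i\le T}\Sigma^{-1}R_iu_i+u_{T+1},\qquad\text{where}\qquad\|\Sigma^{-1}R_iu_i\|_\Sigma^2=u_i^\top R_iu_i-\|y_i\|^2/t_i.
$$
Condition on the initial deployments. This fixes $P$ and the $R_i$, and leaves $D$ Gaussian on $\mathcal V^\perp$. Since $t_iR_iPR_i\preceq R_i$, it remains to show that, for every deterministic $A$ of bounded norm,
$$
u_{i+1}^\top Au_l=o_P(1)\quad(l\le i),\qquad u_{i+1}^\top Au_{i+1}=\nu\operatorname{Tr}(A)\|y_i\|^2+o_P(1).
$$

We use induction on $i$. By the earlier cases, $y_0,\ldots,y_i$ are asymptotically orthogonal. After passing to a subsequence, their norms converge in probability to constants. If one of these limits is zero, then $y_i$ and $u_{i+1}$ are $o_P(1)$, because $\|D\|=O_P(1)$, and both claims hold. Otherwise, $y_i$ is within $o_P(1)$ of its component $y_i^\perp$ orthogonal to $y_0,\ldots,y_{i-1}$. Given the past, $Dy_i^\perp\sim\mathcal N(0,\nu\|y_i^\perp\|^2I)$, and both claims follow from Chebyshev's inequality. ∎

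### B.2 Proof of Theorem 5.1

Write $\lambda=\lambda^*$, so that $\nu\operatorname{Tr}Q_\lambda=\lambda$. This value is bounded away from $0$ and $\infty$.

**Part (b).** Apply Lemma B.1 with $\mathcal V=\{0\}$ and $t_i=1/\lambda$. The output is $\theta_{T+1}$, and all terms of the sum in (16) vanish except the last. Also,
$$
q_i=\nu\operatorname{Tr}[\Sigma^2(\Sigma+\lambda I)^{-2}]\le M/(M+\lambda).
$$
This proves (b). It also shows that each iterate lies, with probability tending to one, in a ball whose radius does not depend on $k$.

**Part (a).** Part (b) and Theorem 4.2 give $\mathcal R^*\le\mathcal B(\lambda)+o(1)$. Conversely, (14) gives
$$
\|\theta^*+\gamma\|\theta\|g-\theta\|_\Sigma^2\ge\big\|\theta^*+\gamma\|\theta\|g\big\|_{Q_\lambda}^2-\lambda\|\theta\|^2.
$$
Both $g^\top Q_\lambda\theta^*$ and $\gamma^2g^\top Q_\lambda g-\lambda$ tend to zero in $L^1$. Taking the infimum over $\Theta$ and then the expectation gives $\mathcal R^*\ge\mathcal B(\lambda)-o(1)$.

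**Part (c).** Let $\rho$ be the residual of $\theta_k$, so that $\nabla\mathcal R(\theta_k)=2(D-I)^\top\Sigma\rho$. Let $P$ project onto the orthogonal complement of $\theta_1,\ldots,\theta_k$. Given the outcomes of deploying these models, $PD^\top\Sigma\rho\sim\mathcal N(0,\nu\|\Sigma\rho\|^2P)$. Hence
$$
\|\nabla\mathcal R(\theta_k)\|^2\ge4\gamma^2\mathcal R(\theta_k)/M-o_P(1).
$$
With probability tending to one, $\|D\|\le3\gamma$, so the Hessian is bounded. One gradient step then reduces the risk by a constant factor and stays in $\Theta$. Taking $k$ large gives $\min_\Theta\mathcal R\le(1-2c)\mathcal B(\lambda)$ for a constant $c>0$.

Now deploy each signed coordinate vector $\pm e_i$, collect $n$ samples each time, and run least squares. Let $n/p$ be a large constant. With probability tending to one, all $2p$ designs are well conditioned. Given the designs, the errors are then independent centered Gaussians with covariance of norm $O(1/n)$.

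Half-differences and half-sums therefore estimate $D$ in operator norm, and $\theta^*$ in Euclidean norm, within $O(\sqrt{p/n})$. The minimizer of the estimated risk over $\Theta$ has risk within $O(\sqrt{p/n})$ of $\min_\Theta\mathcal R$. Since $\mathcal B(\lambda)$ is bounded below, (c) follows. ∎

### B.3 Proof of Theorem 5.2(a)

Put $\mu_k=\lambda_{K-k}$ for $0\le k\le K+1$. This sequence is nondecreasing and satisfies $\nu\operatorname{Tr}Q_{\mu_k}=\mu_{k-1}$. For the upper bound, apply Lemma B.1 with $\mathcal V=\{0\}$, $T=K$ and $t_i=1/\mu_i$. Every term of the sum in (16) vanishes.

For the lower bound, treat the output as deployment number $K+1$. Then
$$
\mathcal R(\hat\theta)\ge2\langle\theta^*,z\rangle-z^\top\Sigma^{-1}z\qquad\text{for all }z\perp\mathcal W_{K+1}.\tag{17}
$$
We construct a nearly feasible $z$. Define
$$
z_0=Q_{\mu_0}\theta^*,\qquad c_k=\langle z_{k-1},j_k\rangle,\qquad z_k=z_{k-1}+c_kQ_{\mu_k}g_k/\mu_{k-1}.
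$$
This is a martingale with bounded fourth moments. The quantity $\Phi_k=z_k^\top\Sigma^{-1}z_k+\|P_kz_k\|^2/\mu_k$ satisfies
$$
\mathbb E[\Phi_k\mid\mathcal F_{k-1}]\le z_{k-1}^\top\Sigma^{-1}z_{k-1}+\frac{\|P_{k-1}z_{k-1}\|^2-c_k^2}{\mu_k}+\frac{c_k^2}{\mu_{k-1}}\le\Phi_{k-1}.
$$
Since $\Phi_0=\langle\theta^*,z_0\rangle=\mathcal B(\lambda_K)$, the right side of (17) at $z_{K+1}$ has mean at least $\mathcal B(\lambda_K)$.

Each $g_l$ is asymptotically orthogonal to every $\mathcal F_{l-1}$-measurable vector of norm $O_P(1)$. Also, $g_k^\top Q_{\mu_k}g_k=\mu_{k-1}+o_P(1)$. So $\langle z_{K+1},j_k\rangle$ and $\langle z_{K+1},g_k\rangle$ both equal $c_k+o_P(1)$.

The matrix $(\langle g_l,j_k-g_k\rangle)_{l,k}$ has fixed size and, up to $o_P(1)$, is triangular with diagonal $-\gamma^2$. Thus the matrix with columns $j_k-g_k$ has smallest singular value bounded below in probability. It follows that the projection of $z_{K+1}$ onto $\mathcal W_{K+1}$ tends to zero in probability, and hence in $L^2$. Removing this projection and applying (17) proves the bound. ∎

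### B.4 Proof of Theorem 5.2(b)

Both directions use the following estimate. Let $S_k$ and $j_k$, for $k\le p$, be $\mathcal F_{k-1}$-measurable, with $0\preceq S_k\preceq MI$ and $\|j_k\|\le1$. The matrices
$$
X_k=S_k(j_kg_k^\top+g_kj_k^\top-g_kg_k^\top+\nu I)S_k
$$
are martingale differences. Both $\operatorname{Tr}X_k$ and $\theta^{*\top}X_k\theta^*$ have conditional variance $O(1/p)$. If $j_k=0$, the latter variance is $O(1/p^2)$. Gaussian tail bounds for linear and quadratic forms, a union bound and Doob's inequality give
$$
\max_k\Big(|g_k^\top S_kg_k-\nu\operatorname{Tr}S_k|+|j_k^\top S_kg_k|+\nu\Big|\sum_{i\le k}\operatorname{Tr}X_i\Big|\Big)=o_P(1).\tag{18}
$$
The solution $\lambda$ in the theorem is bounded above. We fix a small $a>0$ and let $a\to0$ at the end.

**Lower bound.** If $\lambda<2a$, then $\mathcal B(\lambda)\le2aM^2$ and there is nothing to prove. Otherwise $K<p$, and we put
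$$
\lambda'=\lambda-a,\qquad t=\frac1{\lambda'(1+\nu K)}.
$$
For some constant $\varepsilon=\varepsilon(a)>0$,
$$
t\nu\operatorname{Tr}Q_{\lambda'}=\frac{\mathrm{df}(\lambda')}{K+p/\gamma^2}\ge1+3\varepsilon.\tag{19}
$$
Define
$$
R_k=[\Sigma^{-1}+t\nu(K-k)I+tP_k]_{\mathcal W_k},\qquad S_k=[\Sigma^{-1}+t\nu(K-k)I+tP_{k-1}]_{\mathcal W_{k-1}}.
$$
Then $R_0=Q_{\lambda'}$. By (19), $t\ge1/\lambda_0$, so (15) gives $\mathbb E\mathcal R(\hat\theta)\ge\mathbb E\,\theta^{*\top}R_K\theta^*$.

We compare $R_k$ with $R_{k-1}$ through $S_k$. Put $\kappa=1/(1+\varepsilon)$. Since $R_{k-1}=S_k(I+t\nu S_k)^{-1}$, for large $p$ we have
$$
R_{k-1}+\kappa t\nu S_k^2\preceq S_k\preceq R_{k-1}+t\nu S_k^2.\tag{20}
$$
Next, fix a vector $u$ and write
$$
\alpha=j_k^\top S_ku,\quad\beta=g_k^\top S_ku,\quad b=g_k^\top S_kg_k,\quad e=j_k^\top S_kg_k.
$$
Suppose that $tb\ge1+2\varepsilon$ and that $|e|$ is below a sufficiently small constant. With $c=(\alpha-\beta)/(b-e)$, the vector $z=S_ku+cS_kg_k$ is orthogonal to $\mathcal W_k$. Insert it in (13) for $R_k$, and use $P_k=P_{k-1}-j_kj_k^\top$:
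$$
\begin{aligned}
u^\top R_ku&\ge u^\top S_ku-c^2b+t(\alpha+ce)^2\\
&\ge u^\top S_ku+\kappa t\alpha^2-(\alpha-\beta)^2\,\frac{b+te^2/\varepsilon}{(b-e)^2}\\
&\ge u^\top S_ku+\kappa t(2\alpha\beta-\beta^2).
\end{aligned}
$$
The second line uses $(\alpha+x)^2\ge\kappa\alpha^2-x^2/\varepsilon$. The third holds because our conditions on $b$ and $e$ make the fraction at most $\kappa t$. Together with (20), this gives
$$
R_k\succeq R_{k-1}+\kappa tX_k.\tag{21}
$$

Let $\mathcal E$ be the event that the maximum in (18) is below a sufficiently small constant. On $\mathcal E$, (21) holds for all $k$, by induction. Indeed, if it holds before round $k$, then (19) and (20) give $t\nu\operatorname{Tr}S_k\ge1+5\varepsilon/2$. The conditions on $b$ and $e$ then hold at round $k$.

On $\mathcal E$ we thus have
$$
\theta^{*\top}R_K\theta^*\ge\mathcal B(\lambda')+Y,\qquad Y=\kappa t\sum_k\theta^{*\top}X_k\theta^*.
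$$
Here $\mathbb EY=0$, $\mathbb EY^2=O(1)$ and $\mathbb P(\mathcal E)\to1$. Since $R_K\succeq0$, the Cauchy–Schwarz inequality gives $\mathbb E\mathcal R(\hat\theta)\ge\mathcal B(\lambda-a)-o(1)$.

**Upper bound.** Fix $T$ and put
$$
K'=\big(\min\{K,\lfloor p-p/\gamma^2\rfloor\}-T\big)_+,\qquad\lambda'=\lambda+a,\qquad t=\frac1{\lambda'(1+\nu K')}.
$$
For large $p$, we have $K'+T\le K$ and $p-K'\ge p\min\{1,\gamma^{-2}\}$. Also, $K'+p/\gamma^2\ge\mathrm{df}(\lambda)-T-1$. Hence $t\nu\operatorname{Tr}Q_{\lambda'}\le1-3\varepsilon$ for some $\varepsilon=\varepsilon(a)>0$ that does not depend on $T$.

The learner draws a uniform unit vector $x$ and deploys $x,Dx,\ldots,D^{K'-1}x$. Let $\mathcal V$ be their span, define $P$ and $\mathcal W$ as in Lemma B.1, and set $R=[\Sigma^{-1}+tP]_{\mathcal W}$. We claim that
$$
\theta^{*\top}R\theta^*\le\mathcal B(\lambda')+o_P(1),\qquad t\nu\operatorname{Tr}R\le1-3\varepsilon+o_P(1).\tag{22}
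$$

Almost surely, $\mathcal W$ is a hyperplane of the space $\operatorname{span}(x,\ldots,D^{K'}x)$, which contains $\mathcal V$. Let $n$ be its unit normal in that space, with a random sign. The law of $(\mathcal W,n)$ is rotation invariant. So $\mathcal W$ is a uniformly random subspace and, given $\mathcal W$, the vector $n$ is uniform on the unit sphere of $\mathcal W^\perp$.

For $z\perp\mathcal W$, we have $\|Pz\|^2\ge\|z\|^2-\langle n,z\rangle^2$. With $R^\circ=[\Sigma^{-1}+tI]_{\mathcal W}$, the Sherman–Morrison formula gives
$$
R\preceq R^\circ+\frac{tR^\circ nn^\top R^\circ}{1-tn^\top R^\circ n}.
$$
The denominator is at least $1/(1+tM)$, and $n^\top R^\circ\theta^*=o_P(1)$. It thus suffices to prove (22) for $R^\circ$.

Since only the law of $\mathcal W$ now matters, realize it as $\mathcal Z_{K'}$. Here $\mathcal Z_k$ is the span of i.i.d. vectors $g_1,\ldots,g_k\sim\mathcal N(0,\nu I)$. Let $\Lambda_k=\Sigma^{-1}+t(1+\nu(K'-k))I$, and redefine
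$$
R_k=[\Lambda_k]_{\mathcal Z_k},\qquad S_k=[\Lambda_k]_{\mathcal Z_{k-1}}.
$$
Then $R_0=Q_{\lambda'}$, $R_{K'}=R^\circ$, (20) still holds, and
$$
R_k=S_k-\frac{S_kg_kg_k^\top S_k}{g_k^\top S_kg_k}.
$$
Whenever $t\,g_k^\top S_kg_k\le1$, this gives $R_k\preceq R_{k-1}+tX_k$, with $j_k=0$ in $X_k$. If that inequality holds before round $k$, then (18) and (20) give $t\,g_k^\top S_kg_k\le1-3\varepsilon+o_P(1)$, uniformly in $k$. By induction, $R^\circ\preceq Q_{\lambda'}+t\sum_kX_k$ with probability tending to one. The variance bounds on $X_k$ now give (22).

Finally, apply Lemma B.1 with $t_i=t$. By (22), with probability tending to one, the terms with $i<T$ in (16) are nonpositive and $q_i\le1-\varepsilon$. Hence
$$
\mathcal R(\hat\theta)\le\mathcal B(\lambda+a)+C_a(1-\varepsilon)^T+o_P(1),
$$
where $C_a$ does not depend on $T$. Let $T\to\infty$ and then $a\to0$. ∎

## Appendix C. Extension to non-Gaussian responses

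In the population setting, it is enough that the orientation of the response be random.

**Proposition C.1.** *Consider learners with $K=o(m)$ deployments. Let $U,U'$ be independent Haar orthogonal matrices.*

*(a) Theorem 4.2 holds for $F(\theta)=U\phi(\theta)$, for every measurable $\phi:\Theta\to\mathbb R^m$ with $\|\phi\|\le M$.*

*(b) Let $m=p$, and let $D_0$ be any matrix with $\|D_0\|\le M$ and $\|D_0\|_F^2=\gamma^2p$. Theorems 4.2 and 4.3 hold for $F(\theta)=UD_0U'\theta$, with $\phi(\theta)=\gamma\theta$ in their statements.*

*Proof.* The proofs of both theorems use the randomness of the response only through Lemma A.1, so it suffices to extend that lemma.

For (a), orthonormalize $\phi(\theta_1),\ldots,\phi(\theta_K),\hat e$, adding directions if they are dependent. Given the past, the image under $U$ of each new vector is uniform among the unit vectors orthogonal to the earlier images. The $K+1$ images thus form a uniformly random orthonormal frame.

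We can write this frame as $Z(Z^\top Z)^{-1/2}$, where $Z\in\mathbb R^{m\times(K+1)}$ has i.i.d. $\mathcal N(0,1/m)$ entries. Since $K=o(m)$, it differs from $Z$ by $o_P(1)$ in operator norm. For $\psi$ as in Theorem 4.1, it follows that
$$
\mathbb E\psi(U\hat e)\le\mathbb E\sup_{\|a\|=1}\psi(Za)+o(1)\le\mathbb E\psi(g)+o(1).
$$
The last step is Theorem 4.1 for a learner that reads all $K+1$ columns of $Z$. This bound is all that the proof of Lemma A.1 requires.

For (b), first reveal $U'$ to the learner. By (a), uniformly in $r$,
$$
h(r,UD_0U'\hat v)=\bar h(r,\|D_0U'\hat v\|)+o_P(1).
$$
Next, reveal $U$ instead, and let the learner observe each $U'\theta_t$. Applying (a) to $U'$ and the function $u\mapsto\|D_0u\|$ gives $\|D_0U'\hat v\|=\gamma\|\hat v\|+o_P(1)$. These two estimates give Lemma A.1 with $UD_0U'/\gamma$ in place of $G$. ∎
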